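# Logics of Essence and Accident Determined by a Single Modal Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proposition is essential if it is necessary whenever it is true. The *essence logic* of a normal modal logic consists of the theorems that can be written with essence as the only modality. We ask which essence logics arise from a single modal axiom, and whether their own axioms can be computed. We construct a finitely axiomatized essence logic $\mathbf H$ such that an extension of $\mathbf H$ arises from a single modal axiom if and only if it is recursively enumerable. The extensions of $\mathbf H$ include an order-isomorphic copy of all normal modal logics. For Sahlqvist axioms, we show that finite axiomatizability of the essence logic is $\Sigma^0_3$-complete. Hence no algorithm finds a finite axiomatization whenever one exists, even with an oracle for the halting problem. Finally, we give a finitely axiomatized extension of the provability logic $\mathbf{GL}$ whose essence logic has an undecidable class of finite frames, and we show that finite axiomatizability of the essence logic remains undecidable above $\mathbf{GL}$.

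## 1 Introduction

On the *de dicto* reading, $\varphi$ is accidental when it is true without being necessary, and essential otherwise. Marcos [18] took the essence operator $\circ\varphi=\varphi\to\Box\varphi$ as primitive and axiomatized its logic over all frames. Steinsvold [24] treated further frame classes. When $\Box$ means provability, the accidental sentences are the true but unprovable ones, studied by Kushida [15].

The recurring task in this literature is to start from a normal modal logic $L$ and axiomatize the set $\mathrm{Ess}(L)$ of its theorems about essence. Fan [6] proposed computing the axioms by reading $\Box\varphi$ as $\varphi\wedge\circ\varphi$, and settled the symmetric case in this way. Gilbert and Venturi [7] proved this translation adequate for canonical logics whose frames are closed under reflexive closure, and Yago [27] extended their strategy to other operators. It is natural to ask for a method that works without such a closure condition.

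There is one evident constraint: if $L$ is finitely axiomatizable, then $\mathrm{Ess}(L)$ is recursively enumerable (r.e.). We show that above one fixed logic it is the only constraint, and that a general method of finite axiomatization cannot exist.

* There is a finitely axiomatizable essence logic $\mathbf H$ such that *every* r.e. extension of $\mathbf H$ equals $\mathrm{Ess}(\mathbf K+\alpha)$ for a single formula $\alpha$ (Theorem 11). This is an analogue of Higman's embedding theorem [9] and of the theorems of Kleene [13] and Craig and Vaught [4] on additional predicates.
* For Sahlqvist formulas $\alpha$, finite axiomatizability of $\mathrm{Ess}(\mathbf K+\alpha)$ is $\Sigma^0_3$-complete, and adequacy of one fixed finite system is $\Pi^0_2$-complete (Theorem 13).
* For some $\beta$, it is undecidable whether a finite partial order of depth three validates $\mathrm{Ess}(\mathbf{GL}+\beta)$. It is also undecidable, given $\alpha$, whether $\mathrm{Ess}(\mathbf{GL}+\alpha)$ is finitely axiomatizable (Theorems 19 and 20).

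Section 2 fixes the language. Section 3 develops a simulation in which reflexive arrows act as hidden constants. Sections 4 and 5 apply it to the first two results, and Section 6 proves the third by a separate construction. Section 7 discusses related work and Section 8 lists open problems. The published results that we rely on are stated in the Appendix as Facts A–E.

## 2 Language and Semantics

**Definition 1 (Language).** $\mathcal L(\Box)$ is the basic modal language. $\mathcal L(\circ)$ is its fragment built from variables by Boolean connectives and $\circ\varphi:=\varphi\to\Box\varphi$. In $\mathcal L(\circ)$ we put
$$\boxdot\varphi:=\varphi\wedge\circ\varphi,\qquad D\varphi:=\neg\boxdot\neg\varphi .$$

In $\mathbf K$ these are equivalent to $\varphi\wedge\Box\varphi$ and $\varphi\vee\Diamond\varphi$. They are thus the box and the diamond of the reflexive closure of the accessibility relation.

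**Definition 2 (Essence logics).** An *essence logic* is a set of $\mathcal L(\circ)$-formulas that contains the tautologies and
$$\circ\top,\qquad \neg p\to\circ p,\qquad \circ p\wedge\circ q\to\circ(p\wedge q),$$
and is closed under substitution, modus ponens, and the rule from $\varphi\to\psi$ to $\circ\varphi\wedge\varphi\to\circ\psi$. The least essence logic is the system $\mathbf K^\circ$ of [6]. For a normal modal logic $L$, put $\mathrm{Ess}(L)=L\cap\mathcal L(\circ)$.

We use $+$ for adding axioms to logics of either kind.

**Proposition 3** (cf. [7]). *Essence logics are notational variants of the normal extensions of $\mathbf{KT}$, with $\boxdot$ as the box.*

*Proof.* The first and third axioms and the rule make $\boxdot$ normal, and $\boxdot p\to p$ is a tautology. The second axiom yields $\circ p\leftrightarrow(p\to\boxdot p)$. Conversely, when $\circ$ is defined by this equivalence, every normal extension of $\mathbf{KT}$ has the axioms and the rule, and proves $\boxdot p\leftrightarrow p\wedge\circ p$. ∎

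A *reflexive algebra* is a Boolean algebra with a normal additive operator $D$ satisfying $x\le Dx$. By Proposition 3, every essence logic is the logic of its subdirectly irreducible (s.i.) reflexive algebras. The two-element reflexive algebra $\mathbf 2$ embeds in every nontrivial one, so it validates every consistent essence logic.

The *reduct* of a modal algebra $(B,\Diamond)$ is $(B,D)$, where $Dx=x\vee\Diamond x$. A filter is closed under $\Box$ iff it is closed under $\boxdot$. So a modal algebra is s.i. iff its reduct is.

## 3 Simulation

Fix $n\ge3$, and abbreviate $D^{2n}$ by $E$ and $\boxdot^{2n}$ by $U$.

**Definition 4.** An *$n$-algebra* is a nontrivial Boolean algebra $A$ with normal additive unary operators $g_3,\dots,g_{n-1}$. We also put $g_n(0)=0$ and $g_n(x)=1$ for $x\neq0$. The reflexive algebra $A^*$ is the Boolean algebra $\{0,1\}\times A^n$ with $D(x_0,\dots,x_n)=(y_0,\dots,y_n)$, where
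$$
\begin{aligned}
y_0&=x_0,\\
y_1&=x_0\vee x_1\vee x_2\vee g_3(x_3)\vee\dots\vee g_n(x_n),\\
y_i&=x_{i-1}\vee x_i\vee x_{i+1}\qquad(2\le i\le n,\ x_{n+1}=0).
\end{aligned}
$$
The element $\epsilon_i$ has $1$ in coordinate $i$ and $0$ elsewhere.

Intuitively, $A^*$ consists of a final world and $n$ linked copies of a frame, with copy $i$ at distance $i$ from the final world.

If $x_0=1$, then $D^nx=1$. If $x_0=0$ and $x\neq0$, then $n-1$ applications of $D$ make coordinate $n$ nonzero, and $n$ more make coordinates $1,\dots,n$ equal to $1$. So in this case $Ex=\neg\epsilon_0$. Consequently, in $A^*$,
$$Ux\le\epsilon_0\ \text{ if }x\ne1,\qquad Ux\vee U\neg x=\epsilon_0\ \text{ if }x\notin\{0,1\}.\tag{1}$$
In particular $A^*$ is s.i. It also validates

(A0) $DEp\to Ep$.

In any s.i. reflexive algebra validating (A0),
$$Ux\vee Uy=1\quad\text{implies}\quad x=1\text{ or }y=1.\tag{2}$$
Indeed, the principal filters of $Ux$ and $Uy$ are closed under $\boxdot$, and they intersect trivially.

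**Definition 5.** Given a formula $e$ not containing $p$, put
$$e_0=e,\qquad e_i=D^ie\wedge\neg D^{i-1}e\quad(1\le i\le n),\qquad D_{ij}\varphi=e_i\wedge D(e_j\wedge\varphi).$$
Let $\mathrm{Ax}(e)$ be the conjunction of the following formulas.

* (A1) $e\to\boxdot e$ and $D^ne$.
* (A2) $E(e\wedge p)\to U(e\to p)$.
* (A3) $D_{ii}p\to p$, for $1\le i\le n$.
* (A4) $D_{ij}D_{ji}p\leftrightarrow e_i\wedge p$, for $1\le i,j\le n$ with $|i-j|=1$.
* (A5) $\neg D_{ij}\top$, for $2\le i$ and $i+2\le j\le n$.
* (A6) $E(e_n\wedge p)\to U(e_1\to D_{1n}p)$.

If $e$ takes the value $\epsilon_0$ in $A^*$, then $e_i$ takes the value $\epsilon_i$, and $\mathrm{Ax}(e)$ holds for all values of $p$, directly from Definition 4. The converse is also true.

**Lemma 6.** *Let $B$ be an s.i. reflexive algebra validating (A0). Suppose that $e\in B$, $e\ne1$, and $\mathrm{Ax}(e)=1$ for all values of $p$. Then $B\cong A^*$ for some $n$-algebra $A$, with $e$ corresponding to $\epsilon_0$.*

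*Proof.* By (A1), $e\neq0$, and $e_0,\dots,e_n$ are disjoint with join $1$. By (A2) and (2), $e$ is an atom. By (A4), the maps $D_{i,i+1}$ and $D_{i+1,i}$ are mutually inverse monotone maps between the intervals $[0,e_{i+1}]$ and $[0,e_i]$, for $1\le i<n$. They are therefore Boolean isomorphisms. Use them to identify these intervals with $A=[0,e_1]$, which is nontrivial because $e\ne1$. As a Boolean algebra, $B$ is now $\{0,1\}\times A^n$.

Since $Dx=\bigvee_{i,j}D_{ij}x$, it remains to identify the other components $D_{ij}$.

* $D_{00}$ is the identity on $\{0,e\}$, and $D_{10}e=e_1$. By (A1), $D_{0j}=0$ for $j\ge1$.
* For $i\ge1$, $D_{ii}$ is the identity on $[0,e_i]$, by (A3) and reflexivity.
* If $j\le i-2$, then $D_{ij}=0$, because $De_j\le D^{i-1}e$.
* If $i\ge2$ and $j\ge i+2$, then $D_{ij}=0$ by (A5).
* $D_{1n}$ is $g_n$, by (A6) and (2).

Taking $g_j=D_{1j}$ for $3\le j<n$ gives Definition 4. ∎

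We next translate universal first-order sentences about $n$-algebras. For terms, put
$$x^e=e_1\wedge x,\qquad 0^e=\bot,\qquad 1^e=e_1,\qquad(\neg t)^e=e_1\wedge\neg t^e,$$
$$(g_jt)^e=D_{1j}D_{j,j-1}\cdots D_{21}t^e,$$
and let the translation commute with $\wedge$ and $\vee$. A universal sentence $\pi$ can be written as a conjunction of clauses
$$\forall\bar x\,(s=1\Rightarrow t_1=1\text{ or }\dots\text{ or }t_k=1).$$
Let $\pi^e$ be the conjunction of the corresponding formulas
$$e\vee\Big(U(e_1\to s^e)\to\bigvee_i U(e_1\to t_i^e)\Big).$$
By (1), when $e$ takes the value $\epsilon_0$, the formula $\pi^e$ holds identically in $A^*$ iff $A\vDash\pi$.

For a fresh variable $r$ put $w=Ur\vee U\neg r$. Given a set $T$ of universal sentences, define the essence logic
$$T^*=\mathbf K^\circ+(\mathrm{A0})+\big(w\vee U\,\mathrm{Ax}(w)\big)+\{\pi^w\mid\pi\in T\}.$$

In the other direction, from $\varphi\in\mathcal L(\circ)$ we can compute a universal sentence $\varphi_*$ such that $A^*\vDash\varphi$ iff $A\vDash\varphi_*$. To do so, write out $\varphi=1$ coordinatewise, treat each choice of the $0$th coordinates separately, and eliminate $g_n$ by case distinctions. Below, $T\vDash\pi$ means consequence over $n$-algebras.

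**Proposition 7.** *The s.i. algebras of $T^*$ are, up to isomorphism, $\mathbf 2$ and the algebras $A^*$ with $A\vDash T$. Consequently:*

1. *$\varphi\in T^*$ iff $\mathbf 2\vDash\varphi$ and $T\vDash\varphi_*$.*
2. *$\pi^w\in T^*$ iff $T\vDash\pi$.*
3. *If $T^*+\Phi$ is consistent, it equals $(T\cup\{\varphi_*\mid\varphi\in\Phi\})^*$.*
4. *$T^*$ is finitely axiomatizable iff $T$ is equivalent to a finite subset of itself.*

*Proof.* In $\mathbf 2$ the value of $w$ is $1$. In $A^*$ its values are exactly $1$ and $\epsilon_0$, by (1). So $\mathbf 2$ validates $T^*$, and $A^*$ validates it iff $A\vDash T$.

Let $B\not\cong\mathbf 2$ be an s.i. algebra of $T^*$, and give $r$ a value outside $\{0,1\}$. Then $w=Uw$, and $w\ne1$ by (2). Another application of (2) shows that $\mathrm{Ax}(w)=1$ for all values of $p$. So Lemma 6 applies.

Items 1 and 2 are now immediate. The two logics in item 3 have the same s.i. algebras. Item 4 follows from items 1 and 2 and the finiteness of derivations. ∎

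The essence operator does not see reflexive arrows. We can therefore use them to mark an element of each copy of $A$, in a way that only $\Box$ can read.

**Proposition 8 (Hidden constants).** *Let $\theta(c_1,\dots,c_n)$ be a universal formula about $n$-algebras, and let $T$ be the set of universal consequences of $\exists\bar c\,\theta$. We can compute $\alpha\in\mathcal L(\Box)$ such that*
$$\mathrm{Ess}(\mathbf K+\alpha)=T^*.$$
*If $\theta$ is a conjunction of identities in which no quantified variable is in the scope of a complement, then $\alpha$ can be taken to be Sahlqvist.*

*Proof.* Let $e=\Box\bot$. Translate each $c_i$ by the variable-free formula
$$c_i^e=D_{12}D_{23}\cdots D_{i-1,i}(e_i\wedge\Diamond e_i),$$
where the prefix is empty for $i=1$. Put $\alpha=(\mathrm{A0})\wedge\mathrm{Ax}(e)\wedge\theta^e$.

Consider an s.i. modal algebra validating $\alpha$. If $e=1$, then $D$ is the identity, and the reduct is $\mathbf 2$ by (2). Otherwise Lemma 6 shows that the reduct is some $A^*$, with $e=\epsilon_0$. The values of the $c_i^e$ are then elements of $A$ that satisfy $\theta$.

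Conversely, the two-element algebra with $\Diamond=0$ validates $\alpha$. Suppose next that $A\vDash\theta(\bar c)$. Define $\Diamond$ on $\{0,1\}\times A^n$ by the equations of Definition 4, with two changes: put $y_0=0$, and for $i\geq 1$ replace the disjunct $x_i$ of $y_i$ by $c_i\wedge x_i$. The reduct is $A^*$, and $\Box\bot=\epsilon_0$. Moreover, $e_i\wedge\Diamond e_i$ is $c_i$ placed in coordinate $i$. So this algebra validates $\alpha$.

Hence $\varphi\in\mathrm{Ess}(\mathbf K+\alpha)$ iff $\mathbf 2\vDash\varphi$ and $\varphi_*\in T$. By Proposition 7, this is equivalent to $\varphi\in T^*$.

For the last claim, translate each identity $s=t$ by the implications $s^e\to t^e$ and $t^e\to s^e$ instead. The argument above is unchanged, since all translated terms vanish when $e=1$. Write $D\varphi$ as $\varphi\vee\Diamond\varphi$ and $\boxdot\varphi$ as $\varphi\wedge\Box\varphi$. Then $\alpha$ is a conjunction of variable-free formulas and of implications. Each consequent is positive in all variables, and each antecedent is built from variables and variable-free formulas by $\wedge,\vee,\Diamond$. So $\alpha$ is Sahlqvist. ∎

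From now on we allow constants in the signature of $n$-algebras. A constant is represented as $g(1)$, for an operator satisfying $g(x)=x\wedge g(1)$. Unused operators are made to satisfy $g(x)=0$. Neither identity contains a complement.

## 4 Characterization Results

We now look for a finite universal theory over which a single hidden constant can replace any r.e. set of axioms. We obtain it from the system $\mathsf{ACA}_0$ of arithmetical comprehension [22], which we take with one uninterpreted set constant $G$.

For a model $\mathfrak N=(N,\mathcal X,G)$ of $\mathsf{ACA}_0$, let $A(\mathfrak N)$ be the Boolean algebra of binary relations on $N$ that are coded in $\mathcal X$ by the pairing $\langle a,b\rangle=(a+b)^2+a$. Give it the following constants:

* the identity relation $1'$ and its restriction to $G$;
* the graphs $P,Q,\mathrm{Add},\mathrm{Mul}$ of the partial functions that send $\langle a,b\rangle$ to $a$, $b$, $a+b$ and $ab$, respectively.

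Its operators are converse and
$$h_1x=x\,;P^\smile,\qquad h_2x=1\,;\big((P\,;x\,;Q^\smile)\wedge1'\big),\qquad h_3x=x\,;Q,\tag{3}$$
where $;$ is relational composition. This makes $A(\mathfrak N)$ an $n$-algebra for a fixed $n$.

The relation $h_1x\wedge h_2y$ consists of the pairs $(a,\langle b,c\rangle)$ with $a\,x\,b$ and $b\,y\,c$. So composition is recovered from the unary operators:
$$x\,;y=h_3(h_1x\wedge h_2y).\tag{4}$$

Read (4) as a definition, and let $T_0$ be the finite universal theory with the following axioms.

1. The axioms of relation algebras, simplicity ($x\ne0\Rightarrow1;x;1=1$), and the identities (3).
2. $P^\smile;P\le1'$, $Q^\smile;Q\le1'$ and $P^\smile;Q=1$.
3. The constants determine operations $+,\times$ that make the base set the nonnegative part of a discretely ordered ring, and each constant is related to these operations as described above.
4. For every $x$, each section $\{b\mid a\,x\,b\}$ satisfies the induction axiom.

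Axioms 3 and 4 are first-order statements about relations. They are expressed by identities using Fact A.

**Lemma 9.** *Each $A(\mathfrak N)$ is a model of $T_0$. Every model $A$ of $T_0$ embeds in some $A(\mathfrak N)$ that satisfies the same universal formulas with parameters from $A$.*

*Proof.* The first claim follows from (4). For the second, Fact A represents $A$ as an algebra of relations on a set $N$, closed under first-order definitions without number parameters. Let $\mathcal X$ consist of the subsets of $N$ that are definable from members of $A$ with number parameters. By pairing the parameters, we see that each such set is a section of a member of $A$, and so satisfies induction. Thus we obtain a model $\mathfrak N$ of $\mathsf{ACA}_0$ with $A\subseteq A(\mathfrak N)$.

Suppose that a tuple from $A(\mathfrak N)$ satisfies a quantifier-free formula with parameters from $A$. The tuple is defined from members of $A$ and one number $u$. The values of $u$ for which these definitions yield a satisfying tuple form a nonempty set in $\mathcal X$. Its least element is definable from members of $A$ without number parameters. The corresponding tuple therefore lies in $A$. ∎

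The next argument adapts the construction of partially conservative sentences due to Guaspari [8] and Lindström [17].

**Lemma 10.** *From an index of an r.e. set $\Gamma$ of $\Pi^1_1$ sentences we can compute a sentence $\exists X\forall Y\psi$, with $\psi$ arithmetical, that has the same $\Pi^1_1$ consequences as $\Gamma$ over $\mathsf{ACA}_0$.*

*Proof.* All provability is over $\mathsf{ACA}_0$. Let $\mathrm{Tr}$ be the truth predicate of Fact B. Let $\gamma_0,\gamma_1,\dots$ be a primitive recursive enumeration of $\Gamma\cup\{0=0\}$. The diagonal lemma gives a sentence $\sigma$ provably equivalent to
$$\forall i\,\mathrm{Tr}(\gamma_i)\ \vee\ \exists j\,\big(\neg\mathrm{Tr}(\pi_j)\wedge\forall i\le j\ \mathrm{Tr}(\gamma_i)\big).\tag{5}$$
Here $\pi_j$ is the conclusion of the proof with code $j$ if this is a proof of a $\Pi^1_1$ sentence from $\sigma$, and is $0=0$ otherwise. Coding $j$ together with the set witnessing $\neg\mathrm{Tr}(\pi_j)$ puts (5) in the required form.

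We first show that $\sigma\vdash\gamma_k$ for each $k\in\mathbb N$. For each $j<k$ we have $\sigma\vdash\pi_j$ by the definition of $\pi_j$, and hence $\sigma\vdash\mathrm{Tr}(\pi_j)$. So $\sigma$ proves that any witness $j$ for the second disjunct is at least $k$. Either disjunct then yields $\mathrm{Tr}(\gamma_k)$.

Conversely, suppose that $\sigma\vdash\pi$, where $\pi$ is $\Pi^1_1$. Then $\pi=\pi_j$ for some $j\in\mathbb N$. The sentences $\gamma_0,\dots,\gamma_j,\neg\pi$ prove the second disjunct of (5). They therefore prove $\sigma$, and so they prove $\pi$. It follows that $\Gamma\vdash\pi$. ∎

**Theorem 11.** *The essence logic $\mathbf H=T_0^*$ is finitely axiomatizable and has the following properties.*

1. *An essence logic $M\supseteq\mathbf H$ is r.e. iff $M=\mathrm{Ess}(\mathbf K+\alpha)$ for some formula $\alpha$. For consistent $M$, such an $\alpha$ can be computed from an r.e. index of $M$.*
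2. *There is an order embedding of the normal modal logics into the extensions of $\mathbf H$ that preserves and reflects finite axiomatizability and recursive enumerability.*

*Proof.* The logic $\mathbf H$ is finitely axiomatizable because $T_0$ is finite.

For item 1, the direction from right to left is clear, and for inconsistent $M$ we take $\alpha=\bot$. Let $M$ be consistent and r.e. By Proposition 7, $M=(T_0\cup\Gamma)^*$, where $\Gamma=\{\varphi_*\mid\varphi\in M\}$.

The operations of $A(\mathfrak N)$ are arithmetically definable. So for each universal sentence $\pi$ we can compute a $\Pi^1_1$ sentence $\pi'$ such that $A(\mathfrak N)\vDash\pi$ iff $\mathfrak N\vDash\pi'$. Apply Lemma 10 to $\Gamma'=\{\pi'\mid\pi\in\Gamma\}$, obtaining $\exists X\forall Y\psi$. By Fact A there is a term $t(c,y)$ whose value is $1$ exactly when $\psi$ holds of the domains of $c$ and $y$. Put
$$\theta(c)=\bigwedge T_0\wedge\forall y\,\big(t(c,y)=1\big).$$
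For every universal sentence $\pi$ we have
$$
\begin{aligned}
\exists c\,\theta\vDash\pi
&\iff \mathsf{ACA}_0+\exists X\forall Y\psi\vdash\pi' &&\text{(Lemma 9)}\\
&\iff \mathsf{ACA}_0+\Gamma'\vdash\pi' &&\text{(Lemma 10)}\\
&\iff T_0\cup\Gamma\vDash\pi &&\text{(Lemma 9)}.
\end{aligned}
$$
Proposition 8 now provides $\alpha$ with $\mathrm{Ess}(\mathbf K+\alpha)=M$. Every step is effective.

For item 2, given $\varphi\in\mathcal L(\Box)$, let $\pi_\varphi$ be an equation expressing the arithmetical sentence "$G$ codes a modal algebra that validates $\varphi$". For a normal modal logic $\Lambda$ put $T_\Lambda=T_0\cup\{\pi_\varphi\mid\varphi\in\Lambda\}$. The sentences $\pi_\varphi$, for $\varphi$ in any nonempty set of axioms of $\Lambda$, already axiomatize $T_\Lambda$ over $T_0$. Coding the Lindenbaum algebra of $\Lambda$ in the standard model shows that $T_\Lambda\vDash\pi_\varphi$ iff $\varphi\in\Lambda$. By Proposition 7, the map $\Lambda\mapsto T_\Lambda^*$ is as required. ∎

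## 5 Axiomatizations over Sahlqvist Classes

If $\alpha$ is Sahlqvist, then $\mathbf K+\alpha$ is complete for its frames, and these are defined by one first-order sentence [2]. So $\mathrm{Ess}(\mathbf K+\alpha)$ is the logic of essence and accident over that frame class, in the sense of [6, 18, 24]. We determine how hard it is to axiomatize.

A *subshift* over a finite alphabet $\Omega$ is the set $X\subseteq\Omega^{\mathbb Z^2}$ of configurations that avoid all translates of a given family of finite patterns. It has *finite type* if the family can be taken finite. The group $\mathbb Z^2$ acts on $X$ by $(v\cdot y)(v')=y(v+v')$.

Let $S_\Omega$ consist of identities saying that $\tau_1,\tau_2$ are commuting operators with inverse operators $\tau_1^{-1},\tau_2^{-1}$, and that constants $d_a$ ($a\in\Omega$) are disjoint with join $1$. A model of $S_\Omega$ carries an action $v\mapsto\tau^v$ of $\mathbb Z^2$ by Boolean automorphisms. For a finite pattern $u$ put
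$$[u]=\bigwedge_{v\in\operatorname{dom}u}\tau^vd_{u(v)},\qquad T_X=S_\Omega\cup\{[u]=0\mid u\text{ does not occur in }X\}.$$

Each ultrafilter $z$ of a model of $S_\Omega$ determines a configuration $\xi_z$, where $\xi_z(v)=a$ iff $\tau^vd_a\in z$. The model satisfies $T_X$ iff every $\xi_z$ belongs to $X$. Hence any family of forbidden patterns defining $X$ axiomatizes $T_X$ over $S_\Omega$.

For a $\mathbb Z^2$-set $Z$, we equip $\mathcal P(Z)$ with $\tau^vC=\{z\mid v\cdot z\in C\}$. If $X$ is nonempty, then $\mathcal P(X)$ with $d_a=\{y\mid y(0)=a\}$ is a model of $T_X$. It follows that $T_X\vDash[u]=0$ iff $u$ does not occur in $X$.

Throughout this section, $n$ is taken large enough for the alphabets involved.

**Lemma 12.** *Let $Y$ be a subshift of finite type over $\Delta$, and let $X=h(Y)$ for a map $h:\Delta\to\Omega$ applied letter by letter. From these finite data we can compute a Sahlqvist formula $\alpha$ with $\mathrm{Ess}(\mathbf K+\alpha)=T_X^*$.*

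*Proof.* Let $\theta$ be $S_\Omega$ together with equations saying that the elements $c_b$ ($b\in\Delta$) are disjoint with join $1$, satisfy $c_b\le d_{h(b)}$, and give the value $0$ to each forbidden pattern of $Y$. No complement is needed, and $\exists\bar c\,\theta$ implies $T_X$.

Conversely, let $A\vDash T_X$. Let $\mathbb Z^2$ act on its ultrafilters by $v\cdot z=\{x\mid\tau^vx\in z\}$, and diagonally on
$$Z=\{(z,y)\mid z\text{ an ultrafilter of }A,\ y\in Y,\ h(y)=\xi_z\}.$$
Every ultrafilter occurs as a first coordinate, so $x\mapsto\{(z,y)\mid x\in z\}$ embeds $A$ in $\mathcal P(Z)$. The sets $c_b=\{(z,y)\mid y(0)=b\}$ satisfy $\theta$. Thus $A$ satisfies every universal consequence of $\exists\bar c\,\theta$. Now apply Proposition 8. ∎

**Theorem 13.**

1. *The set of Sahlqvist formulas $\alpha$ such that $\mathrm{Ess}(\mathbf K+\alpha)$ is finitely axiomatizable is $\Sigma^0_3$-complete.*
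2. *For some finitely axiomatizable essence logic $\mathbf S$, the set of Sahlqvist formulas $\alpha$ with $\mathrm{Ess}(\mathbf K+\alpha)=\mathbf S$ is $\Pi^0_2$-complete.*
3. *For some Sahlqvist formula $\alpha$, it is undecidable whether a finite frame validates $\mathrm{Ess}(\mathbf K+\alpha)$.*

*Proof.* The statement $\mathrm{Ess}(\mathbf K+\alpha)=\mathbf K^\circ+\varphi$ asserts that two r.e. sets are equal, so it is $\Pi^0_2$. This gives both upper bounds.

Let $W_k$ be the $k$th r.e. set, and let $u_{k,m}$ be the word $2\,1^{k+1}0^{m+1}2$. Let $X$ consist of the configurations over $\{0,1,2\}$ whose rows are all equal and contain no $u_{k,m}$ with $m\in W_k$. By Fact C, $X=h(Y)$ for a subshift $Y$ of finite type over some alphabet $\Omega$.

Let $y_{k,m}$ be a configuration with equal rows that repeat $2\,1^{k+1}0^{m+1}$ periodically. The only word $u_{k',m'}$ occurring in it is $u_{k,m}$. So
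$$y_{k,m}\in X\iff m\notin W_k.\tag{6}$$

Let $Y_k$ consist of the $y\in Y$ such that no row of $h(y)$ contains $u_{k,m}$ for any $m$. This is the projection of a subshift of finite type over $\Omega\times\{0,1\}$, computable from $k$. Indeed, regard the second component as a flag, and add the following rules for the rows of $h(y)$:

* a $0$ immediately after $2\,1^{k+1}$ is flagged;
* a $0$ immediately after a flagged cell is flagged;
* no flagged cell is immediately followed by $2$.

Lemma 12 therefore gives a computable sequence of Sahlqvist formulas $\alpha_k$ with $\mathrm{Ess}(\mathbf K+\alpha_k)=T_{Y_k}^*$. The number $n$ does not depend on $k$.

The theory $T_Y$ is finitely axiomatizable. Over it, $T_{Y_k}$ is axiomatized by the sentences $\rho_m$ ($m\in\mathbb N$) saying that $[u]=0$ for every horizontal word $u$ with $h(u)=u_{k,m}$. If $m\in W_k$, then $T_Y\vDash\rho_m$. If $m\notin W_k$, then by (6) the configuration $y_{k,m}$ has a preimage in $Y$. This preimage shows that $\rho_m$ does not follow from $T_Y$ and the other sentences $\rho_{m'}$.

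By Proposition 7, $T_{Y_k}^*$ is finitely axiomatizable iff $W_k$ is cofinite, and it equals $\mathbf S=T_Y^*$ iff $W_k=\mathbb N$. Items 1 and 2 follow from Fact D.

For item 3, apply Lemma 12 to $X=h(Y)$. The orbit $O_{k,m}$ of $y_{k,m}$ is finite, so $\mathcal P(O_{k,m})^*$ is the algebra of a finite reflexive frame computable from $k$ and $m$. By Proposition 7 and (6), this frame validates $T_X^*$ iff $m\notin W_k$. ∎

Note that $\mathbf S$ is sound for the frames of every $\alpha_k$. The difficulty in item 2 lies entirely in completeness.

**Corollary 14.** *No algorithm, even with an oracle for the halting problem, returns a finite axiomatization of $\mathrm{Ess}(\mathbf K+\alpha)$ for every Sahlqvist formula $\alpha$ for which one exists. This holds however the algorithm behaves on other inputs.*

*Proof.* Given such an algorithm, finite axiomatizability would be equivalent to the conjunction of "the algorithm halts on $\alpha$", which is $\Sigma^0_2$, and "any output on $\alpha$ is correct", which is $\Pi^0_2$. This contradicts $\Sigma^0_3$-completeness. ∎

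## 6 Axiomatizations over Provability Logic

The simulation of Section 3 uses non-transitive frames. On the frames of $\mathbf{GL}$ there are also no reflexive arrows to serve as marks. Here we use another feature of the essence operator: it cannot distinguish a chain of like worlds from a single world. An infinite computation can therefore be collapsed onto a finite frame.

Fix a two-counter machine as in Fact D. Let $\mathrm{Halt}$ be the undecidable set of $n$ such that it halts from $(\mathsf{in},n,0)$. Let $S$ consist of its states and two new states $0,1$. In this section $n\ge6$ denotes an input.

**Definition 15 (Frames).** The finite strict order $\mathcal F_n$ consists of a root, an antichain of middle points, and *tops*, which have no successors. The tops are
$$\ast,\quad a,\quad b,\quad t_s\ (s\in S),\quad v_0,\dots,v_n.$$
List the tops other than $v_1,\dots,v_{n-1}$ as $z_6,\dots,z_m$, in an order independent of $n$, with $z_6=\ast$. The root sees all other points. There is one middle point for each of the following sets, and it sees exactly that set:

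* the *markers* $M_j=\{v_1,\dots,v_{n-1}\}\cup\{z_i\mid 6\le i\le j\}$, for $5\le j\le m$;
* the *edges* $\{t_s,v_i,v_j\}$, for $s\in\{0,1\}$ and $0\le i\le j\le n$, **except** when $j=i+1$ and $i\equiv s\pmod2$;
* the *cells* $\{t_s,v_i,a,b\}$, for $s\in S$ and $0\le i\le n$.

Given $\mathcal C\subseteq S\times\{0,\dots,n\}\times\mathbb N^2$, we enlarge $\mathcal F_n$ to a frame $\mathcal G(n,\mathcal C)$. Replace $a$ by a chain $a=a_0,a_1,\dots$, where $a_k$ sees exactly the $a_j$ with $j<k$. Every point that saw $a$ now sees the whole chain. Do the same for $b$. For each $(s,i,k,l)\in\mathcal C$, add a point that is seen only by the root and that sees exactly
$$t_s,\quad v_i,\quad a_0,\dots,a_k,\quad b_0,\dots,b_l.$$

The frame $\mathcal G(n,\mathcal C)$ is transitive and conversely well-founded, so it validates $\mathbf{GL}$. Send each $a_k$ to $a$, each $b_l$ to $b$, and each $(s,i,k,l)$ to the cell $\{t_s,v_i,a,b\}$, and fix all other points. This is a surjective bounded morphism between the reflexive closures. Hence
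$$\text{every }\mathcal L(\circ)\text{-formula valid on }\mathcal G(n,\mathcal C)\text{ is valid on }\mathcal F_n.\tag{7}$$

The *trace* of a point is the set of tops that it sees or equals. Under a valuation, a top has *colour* $j$ if $p_j$ is the only variable among $p_1,\dots,p_m$ true there. Put
$$C_j=\boxdot D\Big(p_j\wedge\bigwedge_{i\ne j}\neg p_i\Big),\qquad 
\gamma=\bigwedge_{j=5}^mD\Big(\bigwedge_{i\le j}DC_i\wedge\bigwedge_{i>j}\neg DC_i\Big).$$
In our frames, $C_j$ holds at a point iff all tops in its trace have colour $j$, and $DC_j$ holds iff some top in its trace does.

**Lemma 16.** *Suppose that $\gamma$ is true at a point of $\mathcal G(n,\mathcal C)$ under some valuation. Then that point is the root, and for $6\le j\le m$ the only top of colour $j$ is $z_j$.*

*Proof.* The witnesses for the $m-4$ conjuncts of $\gamma$ have distinct traces, each of size at least five. The only traces of such size are $M_5\subset\dots\subset M_m$, so all of them are used. Only the root sees or equals points with two different such traces.

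The set of colours grows with the trace, so the colours occurring in $M_j$ are exactly $1,\dots,j$. For $j\ge6$, the one new element $z_j$ of $M_j$ must therefore have colour $j$. The remaining tops lie in $M_5$, where no colour above $5$ occurs. ∎

Write $C_z$ for $C_j$ when $z=z_j$. We write $C_{\rm first}$ and $C_{\rm last}$ for the formulas belonging to $v_0$ and $v_n$. Define
$$
\begin{aligned}
V&=\neg D\Big(C_\ast\vee C_a\vee C_b\vee\bigvee_{s\in S}C_{t_s}\Big),\\
\mathrm{See}(q)&=D(V\wedge\boxdot q),\\
\mathrm{Ed}_s(q,r)&=D\big(\neg DC_\ast\wedge\neg DC_a\wedge DC_{t_s}\wedge\mathrm{See}(q)\wedge\mathrm{See}(r)\big),\\
\kappa_z(x)&=\Diamond(C_z\wedge x)\wedge\neg\Diamond(C_z\wedge\Diamond x)\qquad(z=a,b),\\
\mathrm{Cf}_s(q,x,y)&=D\big(\neg DC_\ast\wedge DC_{t_s}\wedge\mathrm{See}(q)\wedge\kappa_a(x)\wedge\kappa_b(y)\big).
\end{aligned}
$$
None of these formulas depends on $n$. The formulas $\gamma$, $\mathrm{See}$ and $\mathrm{Ed}_s$ belong to $\mathcal L(\circ)$.

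Let $|x|_a$ be the least $k$ with $a_k\vDash x$, or $\infty$ if there is none, and define $|x|_b$ likewise. Then $|\top|_a=0$ and $|\Diamond x|_a=|x|_a+1$, and similarly for $b$.

**Lemma 17.** *If $\gamma$ is true at the root of $\mathcal G(n,\mathcal C)$, then the following hold at the root.*

1. *$\mathrm{See}(q)$ is true iff some $v_i$ satisfies $q$.*
2. *$\mathrm{Ed}_s(q,r)$ is true iff some edge contains $t_s$, some $v_i\vDash q$ and some $v_j\vDash r$.*
3. *$\mathrm{Cf}_s(q,x,y)$ is true iff $(s,i,|x|_a,|y|_b)\in\mathcal C$ for some $v_i\vDash q$.*

*Proof.* By Lemma 16, $V$ holds exactly at the points whose trace is contained in $\{v_0,\dots,v_n\}$. So $\mathrm{See}(q)$ holds at a point iff its trace contains some $v_i\vDash q$. This gives item 1. A trace that contains $t_s$ and some $v_i$, but neither $\ast$ nor $a$, belongs to an edge. This gives item 2.

A trace that contains $t_s$ and $a$ but not $\ast$ belongs to a cell or to a point of $\mathcal C$. The formula $C_a$ holds exactly on the chain $a_0,a_1,\dots$. A cell sees this whole chain, so it falsifies $\kappa_a(x)$. At $(s,i,k,l)$, the formula $\kappa_a(x)$ holds iff $|x|_a=k$, and $\kappa_b(y)$ holds iff $|y|_b=l$. This gives item 3. ∎

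**Definition 18 (The axiom $\beta$).** Let $\beta$ be the implication from $\gamma$ to the conjunction of the following formulas.

* (B1) $\mathrm{Cf}_0(C_{\rm first},\top,\top)$.
* (B2) $\mathrm{Cf}_s(q,x,\top)\wedge\mathrm{See}(r)\to\mathrm{Ed}_s(q,r)\vee\mathrm{Cf}_{1-s}(r,\Diamond x,\top)$, for $s=0,1$.
* (B3) $\mathrm{Cf}_s(C_{\rm last},x,\top)\to\mathrm{Cf}_{\mathsf{in}}(\top,x,\top)$, for $s=0,1$.
* (B4) If state $s$ increments the first counter and passes to $s'$:
$$\mathrm{Cf}_s(\top,x,y)\to\mathrm{Cf}_{s'}(\top,\Diamond x,y).$$
If it decrements the first counter and passes to $s'$, or passes to $s''$ when that counter is zero:
$$\mathrm{Cf}_s(\top,\Diamond x,y)\to\mathrm{Cf}_{s'}(\top,x,y),\qquad \mathrm{Cf}_s(\top,\top,y)\to\mathrm{Cf}_{s''}(\top,\top,y).$$
Instructions for the second counter are treated symmetrically.
* (B5) $\neg\mathrm{Cf}_{\mathsf{halt}}(\top,x,y)$.

Intuitively, (B1)–(B3) walk from $v_0$ to $v_n$ along the missing edges, count the steps, and pass the count to the machine.

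**Theorem 19.** *For $n\ge6$, the frame $\mathcal F_n$ validates $\mathrm{Ess}(\mathbf{GL}+\beta)$ iff $n\notin\mathrm{Halt}$. Thus it is undecidable whether a finite partial order of depth three validates this logic, and the logic is not finitely axiomatizable.*

*Proof.* Suppose that $n\notin\mathrm{Halt}$. Let $\mathcal C$ consist of the tuples $(i\bmod2,i,i,0)$ for $0\le i\le n$, and the tuples $(s,n,k,l)$ such that $(s,k,l)$ occurs in the run from $(\mathsf{in},n,0)$. We show that $\mathcal G(n,\mathcal C)\vDash\beta$. By Lemma 16, it suffices to consider the root under a valuation making $\gamma$ true there, and then Lemma 17 applies.

Formulas (B1) and (B3) hold by the choice of $\mathcal C$. Formulas (B4) and (B5) hold because the run follows the instructions and never halts. For (B2), the antecedent gives $v_i\vDash q$ and $v_j\vDash r$, with $i\equiv s\pmod2$ and $|x|_a=i$. If $\{t_s,v_i,v_j\}$ is an edge, then $\mathrm{Ed}_s(q,r)$ holds. Otherwise the parity of $i$ forces $j=i+1$, and the tuple $(1-s,i+1,i+1,0)$ witnesses the other disjunct. By (7), $\mathcal F_n$ validates $\mathrm{Ess}(\mathbf{GL}+\beta)$.

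Now suppose that $n\in\mathrm{Halt}$. Take fresh variables $r_1,\dots,r_{n-1}$, put $r_0=C_{\rm first}$ and $r_n=C_{\rm last}$, and consider the $\mathcal L(\circ)$-formula
$$\chi_n=\gamma\wedge\bigwedge_{i<n}\big(\mathrm{See}(r_{i+1})\wedge\neg\mathrm{Ed}_{i\bmod2}(r_i,r_{i+1})\big).$$
We reason propositionally from substitution instances of $\beta$. By (B1) and (B2), $\chi_n$ implies $\mathrm{Cf}_{i\bmod2}(r_i,\Diamond^i\top,\top)$ for each $i\le n$. By (B3) and (B4), it implies $\mathrm{Cf}_s(\top,\Diamond^k\top,\Diamond^l\top)$ for every $(s,k,l)$ in the run. Since the run halts, (B5) gives $\neg\chi_n\in\mathrm{Ess}(\mathbf{GL}+\beta)$.

However, $\chi_n$ is satisfiable at the root of $\mathcal F_n$. Give $z_j$ colour $j$, colour $v_1,\dots,v_{n-1}$ using exactly the colours $1,\dots,5$, and make $r_i$ true only at $v_i$ for $0<i<n$. The markers witness $\gamma$, and $v_{i+1}$ witnesses $\mathrm{See}(r_{i+1})$. A witness for $\mathrm{Ed}_{i\bmod2}(r_i,r_{i+1})$ would be one of the omitted edges.

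Finally, validity of finitely many axioms on a finite frame is decidable, so the logic is not finitely axiomatizable. ∎

**Theorem 20.** *It is undecidable, given $\alpha$, whether $\mathrm{Ess}(\mathbf{GL}+\alpha)$ is finitely axiomatizable.*

*Proof.* Put
$$L_k=\mathbf{GL}+\beta+\big(\gamma\to\mathrm{Cf}_{\mathsf{in}}(\top,\Diamond^k\top,\top)\big).$$
If $k\notin\mathrm{Halt}$, add the run from $(\mathsf{in},k,0)$ to each set $\mathcal C$ in the preceding proof. That proof then applies to $L_k$, so $\mathrm{Ess}(L_k)$ is not finitely axiomatizable.

If $k\in\mathrm{Halt}$, then (B4) and (B5) give $\neg\gamma\in L_k$. Both added axioms have antecedent $\gamma$, so $L_k=\mathbf{GL}+\neg\gamma$. We claim that $\mathrm{Ess}(L_k)=\mathbf{Grz}+\neg\gamma$, where $\mathbf{Grz}$ is written with $\boxdot$. The inclusion from right to left follows from Fact E.

For the other inclusion we use an argument in the style of McKay [19]. Let $\varphi\notin\mathbf{Grz}+\neg\gamma$. Let $\delta$ be the conjunction of the instances of $\neg\gamma$ obtained by substituting Boolean combinations of the variables of $\varphi$. Up to equivalence there are finitely many. Then $\boxdot\delta\to\varphi\notin\mathbf{Grz}$, so this formula fails at the root of a finite partially ordered model.

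Identify the maximal points that agree on the variables of $\varphi$. This is a bounded morphism onto a partially ordered model, in which every set of maximal points is picked out by one of those Boolean combinations. The truth of $\gamma$ depends only on the valuation at maximal points. Hence the resulting frame validates $\neg\gamma$. Its strict version validates $L_k$ and refutes $\varphi$.

Thus $\mathrm{Ess}(L_k)$ is finitely axiomatizable iff $k\in\mathrm{Halt}$. ∎

**Corollary 21.** *Some finitely axiomatizable extension of the Kuznetsov–Muravitsky logic $\mathbf{KM}$ has a superintuitionistic fragment that is not finitely axiomatizable.*

*Proof.* In each lattice of Fact E, the finitely axiomatizable logics are the compact elements. Transfer $\mathbf{GL}+\beta$ and its essence logic along the two isomorphisms. ∎

## 7 Comparison with the literature

The translation method of [6, 7] always yields $\mathrm{Ess}(L+(\Box p\to p))$. It succeeds exactly when adding reflexivity produces no new theorem about essence. Corollary 14 shows that no effective refinement of it can cover all Sahlqvist classes, even if we disregard those with no finite axiomatization. Theorems 13 and 19 also give essence logics whose finite frames cannot be defined by any sentence of first-order or higher-order logic. Hirsch and Hodkinson [10] proved a comparable undecidability result for representability of finite relation algebras.

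Some restriction on $M$ in Theorem 11 is necessary. Jeřábek [12, Theorem 4.5] shows that if the general frames of a reflexive logic $M$ are closed under doubling of worlds, then every normal logic $L$ with essence logic $M$ is contained in $M$ (under the identification of Proposition 3). In that case $M=L+(\Box p\to p)$, so $M$ is finitely axiomatizable whenever $L$ is. Least modal companions of superintuitionistic logics have this closure property. Hence the least companion of the logic in Corollary 21 is r.e. but does not arise from a single modal axiom.

The layered frames of Section 3 follow the idea of Thomason's simulations [26], developed by Kracht and Wolter [14]. In our setting every variable-free essence formula is trivial. The layers are therefore recovered from an arbitrary nontrivial proposition, which leaves the reflexive arrows free to carry information. Self-referential constructions of finite conservative extensions, related to Lemma 10, also appear in Pakhomov and Visser [21]. The analogy between subshifts, theories and group presentations is developed by Jeandel and Vanier [11]. The coding of machine configurations by points, and the reduction pattern of Theorem 20, follow Chagrov's method [3, Chapters 16–17]. What Section 6 adds is a way of reading the input from a finite frame onto which the whole computation collapses.

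## 8 Closing words

We characterized the essence logics of single modal axioms above $\mathbf H$, and determined the complexity of the axiomatization problem over Sahlqvist classes. We also showed that the problem remains undecidable in the setting of provability.

We leave three questions open. Is the problem in Theorem 20 also $\Sigma^0_3$-complete? Does Theorem 13 hold for classes of symmetric frames? Can the essence logics of single modal axioms be characterized without fixing a base logic?

## Appendix: Preliminaries

**Fact A (Tarski [25, §§4.4 and 8.4]).** Call $P,Q$ *quasi-projections* if $P^\smile;P\le1'$, $Q^\smile;Q\le1'$ and $P^\smile;Q=1$.

1. A simple relation algebra containing quasi-projections is isomorphic to an algebra of binary relations on a set $N$, with unit $N\times N$.
2. Given a first-order formula with equality, in binary relation symbols and with at most two free variables, one can compute a relation algebra term in those symbols and $P,Q$. The term and the formula define the same binary relation in every structure in which $P,Q$ are quasi-projections.

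**Fact B (Partial truth).** There is a $\Pi^1_1$ formula $\mathrm{Tr}(x)$ such that $\mathsf{ACA}_0\vdash\pi\leftrightarrow\mathrm{Tr}(\ulcorner\pi\urcorner)$ for every $\Pi^1_1$ sentence $\pi$. The constant $G$ may occur in both. This follows from the normal form theorem [22, Lemma V.1.4] and the existence of a universal $\Sigma^0_1$ formula.

**Fact C (Durand, Romashchenko and Shen [5, Theorem 1]; Aubrun and Sablik [1]).** Fix an r.e. set of words over a finite alphabet. The $\mathbb Z^2$-configurations whose rows are all equal and avoid these words form a letter-by-letter image of a subshift of finite type.

**Fact D (Computability [20, 23]).** The set $\{k\mid W_k\text{ is cofinite}\}$ is $\Sigma^0_3$-complete, and $\{k\mid W_k=\mathbb N\}$ is $\Pi^0_2$-complete. There is a deterministic two-counter machine, with initial state $\mathsf{in}$, halting state $\mathsf{halt}$ and instructions of the kinds in (B4), for which halting from $(\mathsf{in},n,0)$ is undecidable in $n$.

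**Fact E (Provability logic [3, 16]).** The Grzegorczyk logic $\mathbf{Grz}$ is finitely axiomatizable and complete for finite partial orders. Written with $\boxdot$, it equals $\mathrm{Ess}(\mathbf{GL})$. The lattice of extensions of $\mathbf{KM}$ is isomorphic to the lattice of normal extensions of $\mathbf{GL}$, and the lattice of superintuitionistic logics is isomorphic to the lattice of normal extensions of $\mathbf{Grz}$. Under these isomorphisms, taking the superintuitionistic fragment corresponds to taking the $\boxdot$-fragment.
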